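# A Data-Rate Theorem for Non-Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive self-supervised learning (SSL) avoids collapse with a stop-gradient and an adaptive module, such as a predictor or a running center. Existing theory analyzes particular modules under particular losses. It leaves open whether such a module is necessary, and what it has to supply. We answer both questions for Gaussian latent views and unrestricted nonlinear encoders that are trained to optimality between target updates. Whatever the loss, converging to a representation of $k$ features requires the module to acquire $\sum_{i\le k}\log_2(1+\beta\sigma_i^2)$ new bits per target update. Here $\sigma_i^2$ are the smallest augmentation-to-data variance ratios, and $\beta$ is either $1$ (a copied target) or, under a smoothness condition, a small moving-average rate. For isotropic data, BYOL with a quantized predictor bias attains this rate. We also show that without a stop-gradient, every local minimum of every pair loss gives positive and unrelated pairs the same loss. Finally, for finite deep networks under gradient flow with weight decay and a slow target, almost every convergent run selects the most invariant input directions, for every smooth loss and predictor.

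## 1 Introduction

BYOL (Grill et al., 2020), SimSiam (Chen & He, 2021) and DINO (Caron et al., 2021) learn by matching two views of one input. A constant encoder matches them perfectly, yet training finds something better. Tian et al. (2021) explained this in a bias-free linear model with squared loss. There, removing the predictor or the stop-gradient causes collapse, an exponential moving average (EMA) can stand in for a fast predictor, and the non-collapsed solutions are built from eigenmodes of the cross-view regression matrix.

Later work has treated richer linear models (Wang et al., 2021; Tang et al., 2023; Halvagal et al., 2023; Ponce et al., 2025; De Melo Costa et al., 2026) and a specific shallow network (Wen & Li, 2022). The most general results we know allow arbitrary encoders but keep the squared loss and a linear predictor (Dai et al., 2026; Arbel et al., 2026). Each of these works fixes a method and analyzes it. None rules out that some normalization, sharpening or fixed nonlinear head makes the adaptive predictor unnecessary.

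We study all such designs at once, and obtain the following results.

**The predictor must act as feedback.** Every best-response target update magnifies a translation of the encoder's input by exactly $1+\sigma_i^2$ in direction $i$. Hence a predictor that is absent, frozen, scheduled, or replayed from a successful run almost surely leads to collapse or non-convergence.

**The feedback has an exact price.** Holding $k$ features costs $\sum_{i\le k}\log(1+\beta\sigma_i^2)$ nats per target update (Theorems 2 and 3). This is our main result. A slow EMA lowers the price roughly in proportion to $\beta$, but never to zero.

**No loss can replace the stop-gradient.** Without it, every local minimizer makes the loss blind to the pairing of views (Theorem 1). The loss need not be convex or even continuous.

**Feature selection does not depend on the design.** For finite deep networks under gradient flow, a slow EMA forces the learned input directions to be the most invariant ones (Theorem 4). Without a predictor, the non-collapsed equilibria of these networks are unstable at every EMA rate (Theorem 5).

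Several ideas come from other fields. Heilman & Tarter (2021) found that infinitesimal translations are eigenfunctions with eigenvalue $1/\rho$ in the second variation of Gaussian noise stability. Our Lemma 1 is a finite version of their identity, valid for every loss. Derivatives of a solution also serve as unstable directions in Casten & Holland (1978) and Matano (1979). The principle that stabilization costs the logarithm of the unstable determinant is the data-rate theorem of control (Tatikonda & Mitter, 2004; Nair et al., 2004), and our EMA proof adapts the volume argument of Bowen & Ruelle (1975). Within SSL, Zhang et al. (2022) and Jha et al. (2024) argued, largely empirically, that successful methods control the mean embedding.

## 2 Nonlinear model

Let the data be $N(0,X)$, and let each view add independent $N(0,X')$ noise, with $X,X'\succ0$. Let $\sigma_1^2\le\dots\le\sigma_n^2$ be the eigenvalues of $X^{-1}X'$. A linear change of coordinates gives the following form, which we assume throughout.

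**Assumption 1 (Gaussian views).** $x_1\sim\gamma:=N(0,I_n)$ and $x_2=Rx_1+\xi$, where $\xi\sim N(0,I-R^2)$ is independent of $x_1$, $R=\mathrm{diag}(\rho_i)$, and $\rho_i=1/(1+\sigma_i^2)\in(0,1)$.

The isotropic case of Tian et al. has all $\sigma_i=\sigma$. An *encoder* is a Borel map $f:\mathbb R^n\to\mathbb R^d$, up to null sets. In Sections 2 and 3 the observed data may therefore be any one-to-one Borel image of $x$. Write

$$(\tau_af)(x)=f(x+a),\qquad (Tf)(x)=\mathbb E f(Rx+\xi).$$

On $L^2(\gamma)$, the operator $T$ multiplies the Hermite polynomial of multi-index $\nu$ by $\prod_i\rho_i^{\nu_i}$. It is compact and positive definite.

Let $N(f)$ be the largest subspace of vectors $v$ with $\tau_vf=f$. The *number of features* of $f$ is $k(f):=n-\dim N(f)$. Thus $f$ is collapsed exactly when $k(f)=0$.

Consider a loss $\ell_\theta(z,z')$ between an online embedding $z$ and a target embedding $z'$. The *predictor state* $\theta$ lies in a Polish space $\Theta$ and holds everything shared between samples. Examples are predictor weights, the batch statistics of the head, DINO's center, DirectPred's correlation matrix, and a queue of negatives.

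When the target moves slowly, the online encoder has time to fit it. This regime appears in Appendix D of Tian et al. and in the alternating formulation of Chen & He. Given a target $f$, an unrestricted online encoder minimizes $z\mapsto\mathbb E\,\ell_\theta(z,f(Rx+\xi))$ separately at each $x$. This problem depends on $x$ only through the law of $f(Rx+\xi)$. Provided ties are broken by a rule with the same property, the online encoder is

$$(\mathcal F_\theta f)(x)=\Psi\big(\theta,\ \mathrm{Law}\,f(Rx+\xi)\big).\tag{1}$$

We take (1) as the model and allow every Borel *readout* $\Psi$. Squared loss with an invertible predictor $g_\theta$ gives $g_\theta^{-1}$ of the mean. Cosine loss gives a normalized mean, $\ell_1$ loss a median, and DINO a mean of centered and sharpened probabilities.

Two general results follow. All proofs are in the Supplementary Material.

**Lemma 1 (Target updates magnify translations).** *For every readout and state, $\mathcal F_\theta\,\tau_a=\tau_{R^{-1}a}\,\mathcal F_\theta$.*

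**Theorem 1 (No loss can replace the stop-gradient).** *Let $\ell$ be Borel with polynomial growth, and put $J(f)=\mathbb E\,\ell(f(x_1),f(x_2))$. Suppose $f$ is an $L^2(\gamma)$-local minimizer of $J$ among encoders of polynomial growth. Then*

$$\ell(f(x),f(y))+\ell(f(y),f(x))$$

*is constant for almost every $(x,y)\in\mathbb R^{2n}$.*

At such a point, positive pairs and independent pairs have the same expected loss. The theorem covers a jointly trained predictor, because a joint local minimum is also a local minimum in $f$. For $\ell(z,z')=\|g(z)-z'\|^2$ with $g$ continuous, it gives $\langle g(z)-g(z'),z-z'\rangle=0$ on the support of the embeddings. If $g$ is the identity, or is strictly monotone, $f$ is constant.

## 3 How much the predictor must adapt

With a stop-gradient and an EMA taken in function space, the target evolves by

$$f_{t+1}=(1-\beta)f_t+\beta\,\mathcal F_{\theta_t}f_t,\qquad 0<\beta\le1.\tag{2}$$

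We assume nothing about how the states $\theta_t$ are produced. They may come from gradient descent, a closed formula, or a randomized procedure with full knowledge of the run. Write $\theta^t=(\theta_0,\dots,\theta_{t-1})$. We treat two settings, and in each $Z$ denotes the randomness of the initialization.

**Assumption 2 (Copied target).** $\beta=1$ and $\Psi$ is arbitrary. The initial encoder is $f_0=\tau_Zh$, where $h$ is any fixed encoder and $Z\in\mathbb R^n$ has a density. Training *converges* if $f_t$ converges in $\gamma$-measure.

A network $f_0(x)=g(Wx+b)$ whose bias has a density has this form after conditioning. Indeed, draw an independent Gaussian $Z$ and condition on $g$, $W$ and $b-WZ$.

**Assumption 3 (Slow EMA).** $\mathcal F_\theta f=\psi_\theta\circ T(\varphi_\theta\circ f)$, where $\varphi_\theta:\mathbb R^d\to\mathbb R^p$ and $\psi_\theta:\mathbb R^p\to\mathbb R^d$. These maps and their Jacobians are jointly continuous in $(\theta,z)$. The Jacobians are uniformly bounded, and

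$$\beta<1/(1+\Lambda),\qquad \Lambda:=\sup\|D\psi_\theta\|\,\sup\|D\varphi_\theta\|.$$

The initial encoder $Z=f_0$ is a Gaussian random element of $L^2(\gamma;\mathbb R^d)$ with full support. Training *converges* if $(f_t,\theta_t)$ converges in $L^2\times\Theta$.

Assumption 3 includes the loss $\|g_\theta(z)-\varphi_\theta(z')\|^2$ with a nonlinear predictor $g_\theta=\psi_\theta^{-1}$.

### 3.1 A lower bound on the information rate

Define

$$c_k:=\sum_{i=1}^k\log(1+\beta\sigma_i^2),\qquad c_0=0.$$

Let $K=k(f_\infty)$ if training converges to an encoder $f_\infty$, and $K=0$ otherwise.

**Theorem 2 (Every feature has an information price).** *Under either Assumption 2 or Assumption 3,*

$$\mathbb E[c_K]\le\liminf_{t\to\infty}\frac1t\,I(Z;\theta^t),$$

*where $I$ is mutual information. If $\theta^t$ takes at most $\mathcal N_t$ values, then almost surely*

$$c_K\le\liminf_{t\to\infty}\frac1t\log\mathcal N_t.$$

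The statement is global: the initialization need not be near the limit. Under Assumption 2, the readout and the limit may both be discontinuous.

**Corollary 1 (A predictor without feedback fails).** *In either setting, if the sequence $(\theta_t)$ is independent of $Z$, then almost surely training collapses or does not converge. The same holds if $\log\mathcal N_t=o(t)$.*

Thus no value of the predictor is good enough by itself. One may record the whole predictor trajectory of a successful run and replay it on an independent initialization, drawn from an arbitrarily narrow distribution. The replay almost surely fails.

### 3.2 The bound is attained

**Theorem 3 (A quantized bias pays exactly this price).** *Let $1\le k\le n$.*

*(a) Suppose all $\rho_i=\rho$, $d=k$ and $0<\beta\le1$. Use squared loss and the predictor $z\mapsto\rho z+\theta$. There is a rule for $\theta_t$ with $\log\mathcal N_t\le tc_k+o(t)$ such that, from every $f_0\in L^2$,*

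$$\theta_t\to0,\qquad f_t(x)\to Ax\ \text{ in }L^2,\qquad A=\mathbb E[f_0(x)x^\top].$$

*(b) Let $R$ be arbitrary and $d\ge k$. Under Assumption 2, suppose $y\mapsto\mathrm{Law}\,h(y+\xi)$ is one-to-one. There are a readout, depending on $h$, and a rule with $\log\mathcal N_t\le tc_k+o(t)$ for which $f_t(x)$ converges to the first $k$ coordinates of $x$, padded with zeros.*

In (a), $A$ has rank $k$ almost surely under a Gaussian initialization of full support. For isotropic data, a budget of $B$ bits per target update therefore supports exactly

$$\min\Big\{n,\ \Big\lfloor \frac{B}{\log_2(1+\beta\sigma^2)}\Big\rfloor\Big\}$$

features. Stronger augmentation raises the price. Halving a small $\beta$ nearly halves it, which gives a design-independent form of the trade-off between EMA and predictor speed.

The weight $\rho=1/(1+\sigma^2)$ in (a) is the fixed point that Tian et al. found without weight decay. Their encoder has no bias and cannot be translated, so the instability of Lemma 1 does not appear in their model.

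## 4 Finite networks under gradient flow

We now drop both unlimited capacity and exact fitting. Let $f_\omega(x)=g_\phi(Wx+b)$, with $\omega=(W,b,\phi)$, be a network of any depth and width whose input is $x$ itself. Define

$$\mathcal L=\mathbb E\,\ell_\theta\big(f_\omega(x_1),f_{\omega_a}(x_2)\big)+\tfrac\eta2\|W\|_F^2+\mathrm{reg}(\phi,\theta).$$

The parameters are finite-dimensional, and $b$ has no weight decay. All maps in this section act on single samples and are smooth. Their derivatives have polynomial growth, locally uniformly in the parameters. Training follows

$$\dot\omega=-\nabla_\omega\mathcal L,\qquad \dot\theta=-\alpha_p\nabla_\theta\mathcal L,\qquad \dot\omega_a=\beta(\omega-\omega_a).\tag{3}$$

"Almost every initialization" refers to Lebesgue measure on $(\omega,\theta,\omega_a)$.

**Lemma 2 (First-layer dynamics).** *With $H=\nabla_b^2\mathcal L$ and $C=\nabla_b\nabla_{b_a}^\top\mathcal L$,*

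$$\dot W=-HW-CW_aR-\eta W.\tag{4}$$

This is the encoder equation of Tian et al., with $W_p^\top W_p$ replaced by $H$ and $W_p^\top$ by $-C$. It follows from Stein's identity, which Mousavi-Hosseini et al. (2023) use similarly in supervised learning.

**Theorem 4 (A slow target selects the most invariant directions).** *Fix $\eta>0$, $\alpha_p>0$ and a compact set $\mathcal S$ of parameters. There is $\beta_0>0$ such that the following holds for each $\beta\in(0,\beta_0)$ and almost every initialization. If (3) converges to a point of $\mathcal S$ with encoder $f$, then $N(f)^\perp$ equals the row space of $W$. This space has a basis of eigenvectors of $R$ with eigenvalues $\rho_1,\dots,\rho_{k(f)}$.*

Arbel et al. (2026) prove that stable equilibria select leading canonical modes for general data, with squared loss, an optimal linear predictor and no EMA. Theorem 4 needs Gaussian data, but it allows any smooth loss, a nonlinear trained predictor and a finite network.

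**Theorem 5 (Without a predictor, only collapse is stable).** *Let*

$$\ell(z,z')=\Omega(z)+\Omega'(z')-\langle\varphi(z),\varphi(z')\rangle,$$

*with no trainable $\theta$. For every $\eta\ge0$, every $\beta>0$ and almost every initialization, if (3) converges then $\varphi\circ f$ is constant at the limit. The same holds without EMA, that is, with $\omega_a\equiv\omega$.*

This covers the predictor-free cosine loss with a smoothed normalization. It also covers squared loss with any frozen symmetric positive definite linear predictor.

## 5 Discussion

**Summary.** For Gaussian views, every best-response self-distillation method shares one instability, whose rate is set by the augmentations and the EMA alone. A successful method must counter it with feedback, at an information rate that we have determined. The next examples show what cannot be strengthened.

**A slow target is needed.** Take an affine encoder $\mathbb R^3\to\mathbb R^2$ under gradient flow, with squared loss, no EMA and $\eta=0$. Let $R=\mathrm{diag}(\frac34,\frac12,\frac14)$, and freeze the predictor at

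$$P=\begin{pmatrix}1/2&1\\0&1/4\end{pmatrix}.$$

A column of $W$ with correlation $\rho$ obeys $\dot w=P^\top(\rho I-P)w$. The bias obeys the same equation with $\rho=1$. This matrix has trace $\frac34\rho-\frac{21}{16}<0$ and determinant $\frac18(\rho-\frac12)(\rho-\frac14)$. So the bias and the first column vanish, while the other two columns generically converge to independent vectors.

A frozen asymmetric predictor thus avoids collapse here and keeps the two *least* invariant features. The example persists for small $\eta>0$ if $\rho_2,\rho_3$ are moved to the roots of the perturbed determinant. Hence Theorem 4 needs a slow target, and Theorem 5 needs a symmetric coupling.

**Non-convergence can occur without collapse.** Let $n=1$, $\rho=\frac12$ and $\beta=1$, with embeddings in $\mathbb C$. Let the readout be the square of the normalized mean. Then $f_t(x)=e^{i(x+2^tZ)}$. This encoder remains informative but almost surely never converges.

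**Limitations.** Some assumption on the data is necessary. A binary latent that is flipped with probability below $\frac12$ is held stably by $f\mapsto\mathrm{sign}(Tf)$, at no cost. Our price is also far below the capacity of a floating-point predictor, so it identifies what the predictor must do rather than a practical bottleneck. We do not prove that a gradient-trained predictor always supplies the right feedback, or that (3) converges. Whether the bound is attained for anisotropic data under Assumption 3 remains open.

## References

- Arbel, M., Terver, B., Ponce, J. (2026). PEIRA. arXiv:2605.17671.
- Bowen, R., Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29.
- Caron, M., et al. (2021). Emerging properties in self-supervised vision transformers. *ICCV*.
- Casten, R., Holland, C. (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations* 27.
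- Chen, X., He, K. (2021). Exploring simple Siamese representation learning. *CVPR*.
- Dai, B., Li, N., Schuurmans, D. (2026). Spectral ghost in representation learning. arXiv:2601.20154.
- De Melo Costa, J. L., et al. (2026). Drive vs. decay. arXiv:2610.02344.
- Grill, J.-B., et al. (2020). Bootstrap your own latent. *NeurIPS*.
- Halvagal, M. S., Laborieux, A., Zenke, F. (2023). Implicit variance regularization in non-contrastive SSL. arXiv:2212.04858.
- Heilman, S., Tarter, A. (2021). Three candidate plurality is stablest for small correlations. arXiv:2011.05583.
- Jha, A., et al. (2024). The common stability mechanism behind most self-supervised learning approaches. arXiv:2402.14957.
- Lee, J. D., et al. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Matano, H. (1979). Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publ. RIMS* 15.
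- Mousavi-Hosseini, A., et al. (2023). Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*.
- Nair, G., Evans, R., Mareels, I., Moran, W. (2004). Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automat. Control* 49.
- Ponce, J., Terver, B., Hebert, M., Arbel, M. (2025). Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028.
- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Tang, Y., et al. (2023). Understanding self-predictive learning for reinforcement learning. *ICML*.
- Tatikonda, S., Mitter, S. (2004). Control under communication constraints. *IEEE Trans. Automat. Control* 49.
- Tian, Y., Chen, X., Ganguli, S. (2021). Understanding self-supervised learning dynamics without contrastive pairs. *ICML*.
- Wang, X., Chen, X., Du, S. S., Tian, Y. (2021). Towards demystifying representation learning with non-contrastive self-supervision. arXiv:2110.04947.
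- Wen, Z., Li, Y. (2022). The mechanism of prediction head in non-contrastive self-supervised learning. arXiv:2205.06226.
- Zhang, C., et al. (2022). How does SimSiam avoid collapse without negative samples? *ICLR*.

# Supplementary Material

## A. Section 2

**Proof of Lemma 1.** At $x$, both $\mathcal F_\theta\tau_af$ and $\tau_{R^{-1}a}\mathcal F_\theta f$ equal $\Psi(\theta,\mathrm{Law}\,f(Rx+a+\xi))$. ∎

**Proof of Theorem 1.** The views are exchangeable, so we may replace $\ell$ by its symmetric part. Put $U(z,x)=\mathbb E\,\ell(z,f(Rx+\xi))$.

*Step 1: $f$ is a pointwise best response.* Fix $z$. Suppose $U(z,x)\le U(f(x),x)-\kappa$, for some $\kappa>0$, on a bounded set of positive measure. Change $f$ to $z$ on a subset $A$ of that set. The joint density of the views and the loss values involved are bounded there. So $J$ changes by at most $-2\kappa\gamma(A)+O(\gamma(A)^2)$, which contradicts local minimality for small $\gamma(A)$. By Fubini's theorem,

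$$D(x,u):=U(f(x+u),x)-U(f(x),x)\ge0\quad\text{for a.e. }(x,u).$$

*Step 2: smoothing.* Let $G(a,b)=\mathbb E\,\ell(f(x_1+a),f(x_2+b))$. It is symmetric. It is also real-analytic, being the convolution of a polynomially bounded function with a nondegenerate Gaussian. Define

$$\Delta(u,y):=G(y+u,Ry)-G(y,Ry)=e^{-|y|^2/2}\,\mathbb E\big[D(x_1,u)e^{y\cdot x_1}\big].$$

Step 1 and the Cauchy–Schwarz inequality give

$$\Delta\ge0,\qquad \Delta(u,y)^2\le e^{|y|^2}\Delta(u,0)\,\Delta(u,2y).\tag{5}$$

These hold for almost every $u$, and hence for all $u$ by continuity.

*Step 3: $\Delta$ vanishes.* Suppose not. Let $\Delta_q(u,y)$ be the lowest-degree homogeneous term in $u$ that is not identically zero. Replacing $u$ by $\epsilon u$ and letting $\epsilon\downarrow0$ shows that $\Delta_q$ also satisfies (5). Hence $q\ge2$ is even, and $p(u):=\Delta_q(u,0)$ is nonnegative and not identically zero.

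Write $S=R^{-1}=\mathrm{diag}(s_i)$ and $V(b)=G(Sb,b)$. Then

$$G(a,b)=V(b)+\Delta(a-Sb,Sb)=V(b)+p(a-Sb)+O(|(a,b)|^{q+1}).$$

The identity $G(0,b)=G(b,0)$ gives $V(b)=V(0)+p(b)-p(Sb)+O(|b|^{q+1})$. Therefore $G(a,b)=G(0,0)+\Pi(a,b)+O(|(a,b)|^{q+1})$, where

$$\Pi(a,b)=p(a-Sb)+p(b)-p(Sb).$$

The polynomial $\Pi$ must be symmetric. Comparing the terms linear in $b$ in $\Pi(a,b)$ and $\Pi(b,a)$ gives $S\nabla p(a)=(\nabla p)(Sa)$.

Take a monomial $a^\nu$ of $p$, and choose $i$ with $\nu_i>0$ and $s_i$ smallest. The last identity gives $s_i^2=\prod_js_j^{\nu_j}\ge s_i^q$. Since $s_i>1$, we get $q=2$.

So $p$ is a nonzero positive semidefinite quadratic form, and $p(e_i)>0$ for some $i$. For this $i$,

$$\Pi(e_i,e_i)=\big[(1-s_i)^2+1-s_i^2\big]p(e_i)=-2\sigma_i^2p(e_i)<0.$$

Thus $J(\tau_{\epsilon e_i}f)=G(\epsilon e_i,\epsilon e_i)<J(f)$ for small $\epsilon\ne0$. As $\tau_{\epsilon e_i}f\to f$ in $L^2(\gamma)$, this contradicts local minimality.

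*Step 4: conclusion.* Now $G(a,b)=V(b)$, so $G$ is constant by symmetry. Gaussian convolution is injective on polynomially bounded functions. Hence $\ell(f(x),f(y))$ is constant almost everywhere. ∎

## B. Section 3

Let $\mathbb P$ be the joint law of $Z$ and the sequence $(\theta_t)$, and let $\mathbb Q$ be the product of these two marginals. Under $\mathbb Q$ the predictor receives no feedback. The next lemma says that it is then exponentially unlikely to hold the encoder in place.

**Lemma 3 (Escape rate).** *Let $k\ge1$ and $0<r<c_k$. The event $\{K\ge k\}$ is contained in a countable union of events of the form $\bigcap_{t>t_0}E_t$, where $E_t$ is determined by $(Z,\theta^t)$ and $\mathbb Q(E_t)=O(e^{-rt})$.*

### B.1 Proof of Theorem 2 from Lemma 3

The quantity $I_t=I(Z;\theta^t)$ is nondecreasing and at most $\log\mathcal N_t$. We may therefore assume it is finite for all $t$. Let $\iota_t$ be the logarithm of $d\mathbb P/d\mathbb Q$ on the $\sigma$-field of $(Z,\theta^t)$, so that $\mathbb E\,\iota_t=I_t$.

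For $r'<r$ and $E_t$ as in Lemma 3,

$$\mathbb P(E_t,\ \iota_t\le r't)\le e^{r't}\,\mathbb Q(E_t),$$

which is summable. Apply the Borel–Cantelli lemma for each $k$ and all rational $r'<r<c_k$. This gives

$$\liminf_t\ \iota_t^+/t\ge c_K\qquad\mathbb P\text{-almost surely}.\tag{6}$$

Since $-u\log u\le1$, we have $\mathbb E\,\iota_t^+\le I_t+1$. Fatou's lemma proves the first claim.

If $\theta^t$ takes at most $\mathcal N_t$ values, then $e^{\iota_t}$ is at most the reciprocal of the probability of the observed value. So $\mathbb E\,e^{\iota_t}\le\mathcal N_t$. By Markov's inequality and Borel–Cantelli, $\iota_t\le\log\mathcal N_t+2\log t$ for all large $t$, almost surely. With (6), this proves the second claim. Corollary 1 follows because $c_1>0$. ∎

### B.2 Proof of Lemma 3 under Assumption 2

Let $\mathrm{dist}(f,g)=\mathbb E_\gamma\min\{1,|f-g|\}$. This metric is separable, and it induces local convergence in Lebesgue measure. In particular, $(v,f)\mapsto\tau_vf$ is jointly continuous.

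Fix $f^*$ with $k(f^*)=j\ge k$, and let $\pi$ be the orthogonal projection onto $N(f^*)^\perp$. The set $\{v:\tau_vf^*=f^*\}$ is a closed subgroup of $\mathbb R^n$. Hence it coincides with $N(f^*)$ in some ball $\{|v|\le\delta\}$.

*Step 1: nearby translates are almost parallel to $N(f^*)$.* For an integer $M\ge1$, put

$$D_M=\{v:\ |v|\le\delta,\ |\pi v|\le\delta\rho_n^M\}.$$

There is an open ball $\mathcal U$ around $f^*$, depending on $M$, such that

$$|v|\le\delta,\quad g\in\mathcal U,\quad\tau_vg\in\mathcal U\quad\Longrightarrow\quad v\in D_M.\tag{7}$$

Otherwise, compactness and joint continuity would give $v$ with $|v|\le\delta$, $\pi v\ne0$ and $\tau_vf^*=f^*$.

*Step 2: a covering bound.* Let $B$ be the closed ball of radius $\delta/2$ about the origin. Call any translate of $R^sB$ an *$s$-cell*. Take a maximal family $v_1,\dots,v_m\in D_M$ such that the sets $v_l+\frac12R^MB$ are disjoint. By maximality, the $M$-cells $v_l+R^MB$ cover $D_M$.

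The disjoint sets lie in $\{v:|v|\le2\delta,\ \pi v\in3\pi R^MB\}$. The $j$ nonzero singular values of $\pi R^M$ are at most $\rho_1^M,\dots,\rho_j^M$. Comparing volumes gives

$$m\det R^M\le C_n(\rho_1\cdots\rho_j)^M\le C_ne^{-Mc_k},$$

where $C_n$ depends only on $n$. Fix $M$ so large that $m\det R^M\le e^{-Mr}$, and fix the corresponding $\mathcal U$.

*Step 3: iteration over scales.* Fix a deterministic sequence $(\theta_s)$, and let $f_s^a$ be the trajectory started at $\tau_ah$. For integers $t_0<t$ and $L$, let

$$A=\{a:\ |a|\le L,\ f_s^a\in\mathcal U\text{ for }t_0\le s\le t\}.$$

Suppose $a,a'\in A$ lie in one $s$-cell, with $t_0\le s\le t$. Then $v=R^{-s}(a'-a)$ has $|v|\le\delta$, and Lemma 1 gives $f_s^{a'}=\tau_vf_s^a$. By (7), $a'\in a+R^sD_M$. So the part of $A$ in any $s$-cell is covered by $m$ cells of level $s+M$.

Start from a finite cover of $\{|a|\le L\}$ by $t_0$-cells, and refine it $\lfloor(t-t_0)/M\rfloor$ times. Each refinement multiplies the total volume by at most $e^{-Mr}$. Hence $\mathrm{vol}(A)\le Ce^{-rt}$, with $C$ independent of $t$ and of $(\theta_s)$.

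*Step 4: the events.* Let $E_t$ be the event that $|Z|\le L$, the density of $Z$ at $Z$ is at most $L$, and $f_s\in\mathcal U$ for $t_0\le s\le t$. Under $\mathbb Q$, conditioning on $(\theta_s)$ gives $\mathbb Q(E_t)\le LCe^{-rt}$.

By separability, countably many of the balls $\mathcal U$ cover $\{f:k(f)\ge k\}$. The union over these balls, $t_0$ and $L$ contains $\{K\ge k\}$. ∎

### B.3 Proof of Lemma 3 under Assumption 3

Write $\mathcal G_\theta=(1-\beta)I+\beta\mathcal F_\theta$, acting on $\mathcal H=L^2(\gamma;\mathbb R^d)$.

*Step 1: regularity.* By dominated convergence, $\mathcal F_\theta f$ is jointly continuous and has the Gateaux derivative

$$D\mathcal F_\theta(f)g=D\psi_\theta\big(T\varphi_\theta(f)\big)\;T\big(D\varphi_\theta(f)\,g\big).$$

The two multiplication operators are uniformly bounded. They and their adjoints are strongly continuous in $(f,\theta)$. Because $T$ is compact, $D\mathcal F_\theta(f)$ is compact and norm-continuous in $(f,\theta)$. So $\mathcal G_\theta$ is continuously Fréchet differentiable. Its derivative is invertible, since $\beta\Lambda<1-\beta$.

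*Step 2: expansion at a limit.* Any limit $(f^*,\theta^*)$ satisfies $f^*=\mathcal F_{\theta^*}f^*$. The operator $T$ maps $L^2$ into the Gaussian Sobolev space $H^1$, so $f^*\in H^1$. Differentiating and using $\partial_iT=\rho_iT\partial_i$ gives $\partial_if^*=\rho_iD\mathcal F_{\theta^*}(f^*)\partial_if^*$. With $L=D\mathcal G_{\theta^*}(f^*)$, this reads

$$L\,\partial_if^*=(1+\beta\sigma_i^2)\,\partial_if^*.$$

The functions $\partial_if^*$ span a space of dimension $k(f^*)$. Suppose $k(f^*)\ge k$.

Since $L-(1-\beta)I$ is compact, there is an invariant splitting $\mathcal H=\mathcal H_u\oplus\mathcal H'$. Here $\mathcal H_u$ is the finite-dimensional spectral subspace for eigenvalues of modulus above one, and the spectral radius on $\mathcal H'$ is at most one. The eigenfunctions above give $|\det L|_{\mathcal H_u}|\ge e^{c_k}$. Let $\pi$ be the projection onto $\mathcal H_u$ along $\mathcal H'$.

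*Step 3: volume growth nearby.* Choose a Euclidean norm on $\mathcal H_u$, an equivalent norm on $\mathcal H'$, and $1<\lambda'<\lambda$ such that

$$\|Lu\|\ge\lambda\|u\|\quad(u\in\mathcal H_u),\qquad\|Lw\|\le\lambda'\|w\|\quad(w\in\mathcal H').$$

Let $\mathcal C$ be the cone $\{u+w:\|w\|\le\|u\|\}$. Take $\kappa\in(0,1)$ with $2\kappa\le\lambda-\lambda'$ and $(1-\kappa)^{\dim\mathcal H_u}e^{c_k}\ge e^r$.

By Step 1, there is a neighborhood $\mathcal U$ of $(f^*,\theta^*)$, a product of open balls, with the following property. If $(f,\theta),(f',\theta)\in\mathcal U$ and $f-f'=u+w\in\mathcal C$, then

$$\mathcal G_\theta f-\mathcal G_\theta f'=u^++w^+,\qquad\|u^+-Lu\|\le\kappa\|u\|,\quad\|w^+-Lw\|\le\kappa\|u\|.$$

It follows that $u^++w^+\in\mathcal C$ and $\|L^{-1}u^+\|\ge(1-\kappa)\|u\|$.

Now let $A\times\{\theta\}\subset\mathcal U$ with $A-A\subset\mathcal C$. The differences of $\mathcal G_\theta A$ also lie in $\mathcal C$. Moreover, $\pi A$ is the image of $L^{-1}\pi\mathcal G_\theta A$ under a map with Lipschitz constant $(1-\kappa)^{-1}$. For outer Lebesgue measure on $\mathcal H_u$, this gives

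$$\mathrm{vol}(\pi A)\le e^{-r}\,\mathrm{vol}(\pi\mathcal G_\theta A).\tag{8}$$

Countably many such $\mathcal U$ cover all fixed points with $k(f^*)\ge k$.

*Step 4: transport from the initialization.* Fix $\mathcal U$, a time $t_0$, and a point $(\bar f_0,\bar\theta^{t_0})$. The derivative $D$ of $f_0\mapsto f_{t_0}$ at this point is invertible. The Cameron–Martin space of $f_0$ is dense, by full support. It therefore contains a subspace $V$ of dimension $\dim\mathcal H_u$ so close to $D^{-1}\mathcal H_u$ that $DV\setminus\{0\}$ lies in the interior of $\mathcal C$.

By continuity of the derivative, there are a neighborhood $\mathcal O$ of $(\bar f_0,\bar\theta^{t_0})$ and a constant $c>0$ with the following property. If $(f_0,\theta^{t_0}),(f_0',\theta^{t_0})\in\mathcal O$ and $f_0-f_0'\in V$, then

$$f_{t_0}-f'_{t_0}\in\mathcal C,\qquad\|\pi(f_{t_0}-f'_{t_0})\|\ge c\|f_0-f_0'\|.\tag{9}$$

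Countably many such $\mathcal O$ cover $\mathcal H\times\Theta^{t_0}$. Define

$$E_t=\{(f_0,\theta^{t_0})\in\mathcal O,\ \ (f_s,\theta_s)\in\mathcal U\text{ for }t_0\le s<t\}.$$

Since $V$ lies in the Cameron–Martin space, $f_0=f^\perp+v$, where $v$ is a nondegenerate Gaussian vector in $V$ independent of $f^\perp$. Under $\mathbb Q$, condition on $f^\perp$ and $(\theta_s)$. Let $A\subset V$ be the set of $v$ for which $E_t$ holds, and let $A_s$ be the corresponding set of encoders at time $s$. By (9) and (8),

$$\mathrm{vol}(A)\le C\,\mathrm{vol}(\pi A_{t_0})\le Ce^{-r(t-1-t_0)}\,\mathrm{vol}(\pi A_{t-1}).$$

The last volume and the density of $v$ are bounded, uniformly in the conditioning. Hence $\mathbb Q(E_t)=O(e^{-rt})$. The union over $\mathcal U$, $t_0$ and $\mathcal O$ contains $\{K\ge k\}$. ∎

### B.4 Proof of Theorem 3

(a) Here $\mathcal F_\theta f=(Tf-\theta)/\rho$. The update (2) multiplies the Hermite component of degree $j\ge1$ by $1-\beta+\beta\rho^{j-1}$. So it preserves the linear part $Ax$ and contracts all higher parts uniformly.

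With $\lambda=1+\beta\sigma^2$, the mean $m_t=\mathbb E f_t$ obeys $m_{t+1}=\lambda m_t-\beta\theta_t/\rho$. Put $j_t=\lceil t\log_2\lambda+\sqrt t\,\rceil$. If $\|m_0\|_\infty\le t$, let $q_t$ be $m_0$ with each coordinate rounded down to a multiple of $2^{-j_t}$. Otherwise let $q_t=0$. In particular $q_0=0$. Set

$$\theta_t=\rho\beta^{-1}\lambda^{t+1}(q_{t+1}-q_t).$$

By induction, $m_t=\lambda^t(m_0-q_t)$. Thus $\|m_t\|_\infty\le2^{-\sqrt t}$ for large $t$, and $\theta_t=\rho(\lambda m_t-m_{t+1})/\beta\to0$.

The dyadic grids are nested, so $\theta^t$ is determined by $q_t$ and $\min\{\lceil\|m_0\|_\infty\rceil,t+1\}$. Hence $\mathcal N_t\le(t+2)(2t\,2^{j_t}+1)^k$, whose logarithm is $tc_k+o(t)$.

(b) The map $y\mapsto\mathrm{Law}\,h(y+\xi)$ is continuous and one-to-one on a $\sigma$-compact space, so its image and its inverse are Borel. In the first round, let the readout recover $y$ and output the first $k$ coordinates of $R^{-1}y$, padded with zeros. Then coordinate $i\le k$ of $f_1(x)$ is $(x+R^{-1}Z)_i$.

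From then on, apply the rule of (a) to each of these coordinates, with $\rho_i$ in place of $\rho$. Each linear part is preserved, each mean tends to zero, and the rates add up to $c_k$. ∎

## C. Section 4

Call an equilibrium *unstable* if its Jacobian has an eigenvalue with positive real part. We use a standard consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7; Lee et al., 2019). For a smooth vector field on Euclidean space, the initial conditions whose solutions converge to an unstable equilibrium form a Lebesgue-null set. The equilibria need not be isolated.

**Proof of Lemma 2.** Write the sample loss as $\tilde\ell(y_1,y_2)$, where $y_1=Wx_1+b$ and $y_2=W_ax_2+b_a$. We have $\mathrm{Cov}(y_1,x_1)=W$ and $\mathrm{Cov}(y_2,x_1)=W_aR$. Gaussian integration by parts gives

$$\mathbb E[\nabla_1\tilde\ell\;x_1^\top]=\mathbb E[\nabla_{11}\tilde\ell]\,W+\mathbb E[\nabla_{12}\tilde\ell]\,W_aR.$$

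The two expectations on the right are $H$ and $C$. ∎

At an equilibrium $\omega_a=\omega$. With $M=H+\eta I$, equation (4) then gives

$$MW+CWR=0.\tag{10}$$

**Proof of Theorem 4.** We first show that $N(f)=\ker W$ at every equilibrium. The inclusion $\ker W\subset N(f)$ is clear. If $v\in N(f)$, replacing $W$ by $W(I+\epsilon vv^\top)$ leaves $f$ unchanged. Stationarity in $\epsilon$ gives $\eta|Wv|^2=0$.

Call an equilibrium *bad* if the row space of $W$ is not as claimed. It suffices to show that all bad equilibria in $\mathcal S$ are unstable for small $\beta$. Suppose instead that there are $\beta_l\downarrow0$ and bad equilibria $z_l\in\mathcal S$ that are not unstable for $\beta_l$. Pass to a subsequence with $z_l\to z$. Subscripts $l$ refer to $z_l$, and unsubscripted matrices refer to $z$.

*Case 1: $H$ has a negative eigenvalue.* Then so does the Hessian $\mathbf H$ of $\mathcal L$ in $(\omega,\theta)$, of which $H$ is a principal block. At $z$ with $\beta=0$, the Jacobian of (3) is block triangular, with diagonal block $-\mathrm{diag}(I,\alpha_pI)\,\mathbf H$. This block has a positive eigenvalue. By continuity, $z_l$ is unstable for large $l$, a contradiction.

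*Case 2: $H\succeq0$.* Then $M\succ0$, and $M_l\succ0$ for large $l$. By (10), $W_lR^{-1}=-M_l^{-1}C_lW_l$. So $\ker W_l$ and its orthogonal complement are both invariant under $R$.

Since $z_l$ is bad, there are eigenvectors $v_l\in\ker W_l$ and $v_l'\perp\ker W_l$ of $R$ with eigenvalues $\rho>\rho'$. Along a subsequence, $\rho$ and $\rho'$ do not depend on $l$. Applying (10) to $v_l'$ gives $\det(M_l+\rho'C_l)=0$, and therefore $\det(M+\rho'C)=0$.

The variables $u=Wv_l$ and $u_a=W_av_l$ vanish at $z_l$. By (4), their linearized equations at $z_l$ are closed:

$$\dot u=-M_lu-\rho C_lu_a,\qquad\dot u_a=\beta_l(u-u_a).$$

Every eigenvalue of this system is thus an eigenvalue of the full Jacobian. These eigenvalues are $\beta_l\zeta$, where $\zeta$ is a root of

$$p_l(\zeta)=\det\big[(1+\zeta)(M_l+\beta_l\zeta I)+\rho C_l\big].$$

The polynomials $p_l$ converge locally uniformly to $\det[(1+\zeta)M+\rho C]$. This limit is not identically zero, and it vanishes at $\zeta=\rho/\rho'-1>0$. By Hurwitz's theorem, $p_l$ has a root with positive real part for large $l$. So $z_l$ is unstable, a contradiction. ∎

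**Proof of Theorem 5.** Consider an equilibrium at which $F=\varphi\circ f_\omega$ is not constant, and choose $i$ with $\partial_iF\not\equiv0$. Let $\mathbf H=\nabla_\omega^2\mathcal L$ and

$$\mathbf C=\nabla_\omega\nabla_{\omega_a}^\top\mathcal L=-\mathbb E\big[\partial_\omega F(x_1)^\top\partial_\omega F(x_2)\big].$$

Both matrices are symmetric, the second because the views are exchangeable. Their bias blocks are $H$ and $C$.

For $w=We_i$ we have $w^\top Cw=-\langle\partial_iF,T\partial_iF\rangle<0$. By (10), $Hw=-\rho_iCw-\eta w$. Hence

$$w^\top(H+C)w=(1-\rho_i)\,w^\top Cw-\eta|w|^2<0.$$

So $\mathbf H+\mathbf C$ has a negative eigenvalue. Without EMA the Jacobian is $-(\mathbf H+\mathbf C)$, and the equilibrium is unstable.

With EMA, a number $s>0$ is an eigenvalue of the Jacobian exactly when the symmetric matrix

$$sI+\mathbf H+\frac{\beta}{s+\beta}\,\mathbf C$$

is singular. Its least eigenvalue is negative at $s=0$ and positive for large $s$, so it vanishes at some $s>0$. The equilibrium is again unstable. ∎
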